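# On the Delay-Optimal Amount of Redundancy in Coded Distributed Storage Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A file is stored on $n$ disks with an $(n,k)$ MDS code. Requests arrive as a Poisson process of rate $\lambda$, are sent to all disks, and end when $k$ blocks have been read. Simulations by Joshi, Liu and Soljanin show that more storage does not always give faster download. We ask which $k$ minimizes the mean download time. For exponential read times with mean $1/(k\mu)$ and load $\rho=\lambda/(n\mu)<1$, a code with $k\ge2$ beats full replication exactly when $\lambda>k\mu$. For $n\ge4$, the optimal storage overhead $n/k-1$ is within a factor $2+\sqrt3$ of $\sqrt{(n-1)(1-\rho)/\rho}$, except at extreme loads, where the optimum is replication or a single parity disk. When $n\rho$ and $n(1-\rho)$ both tend to infinity, the optimal $k$ is asymptotic to $\sqrt{n\rho/((1-\rho)K(\rho))}$, for an explicit function $K$ that increases from $1$ to $7-2e$. We also let up to half of the mean read time be common to all disks, and find the order of the optimal overhead for large $n$ away from extreme loads.

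## I. Introduction

Storage clusters use erasure codes to survive disk failures. The same codes allow a reader to ignore its slowest disks. If a file is cut into $k$ blocks and encoded into $n$ blocks by a maximum distance separable (MDS) code, then any $k$ of them recover the file. Once the number of disks is fixed, the designer must choose $k$. A small $k$ lets a request wait for only a few disks. However, each disk then reads a larger block, and the file occupies $n/k$ times its own size.

Joshi, Liu and Soljanin [1] studied this choice using the $(n,k)$ fork-join system. In their lightly loaded simulations with exponential read times, the mean download time increases with $k$, so storage buys speed. In a more heavily loaded one, it has an interior minimum. Any $k$ below the minimizer uses more storage and is no faster, so the useful part of the delay-storage trade-off ends there. In this paper we determine where that point is.

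### A. Previous Work

The upper and lower bounds of [1] separate as the load grows, and the upper bound can be infinite for a stable system. Further bounds and an approximation were obtained from a tandem-queue representation in [2], [3]. An upper bound based on the system without cancellation is given in [4]. It requires $\lambda<k\mu$, a region that turns out to contain no optimal $k$ other than $1$.

For exponential service, a proof that $\lambda<n\mu$ suffices for stability appears in [5]. That paper also exploits the fact that the $n-k+1$ longest queues are always tied. General service times are treated through latency and cost bounds in [6], and through tail asymptotics in [7], which uses the same workload recursion as we do. The choice of redundancy as a function of load has been studied in other architectures, by approximations in [8] and in a mean-field limit in [9]. We know of no earlier determination of the delay-optimal $k$ in the model of [1].

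Our method builds on work decomposition [10], and on setting the stationary drift of quadratic [11] and exponential [12] test functions to zero. These methods leave an unknown term that couples idleness with backlog. It is usually bounded as an error. Here it affects the leading constant of the optimum, so it has to be evaluated.

### B. Our Contributions

We write the mean download time as that of an M/G/1 queue plus a synchronization cost. The main tool is an identity, Lemma 4, in which four nonnegative terms have an explicit sum. It bounds the synchronization cost uniformly in the load and gives its exact limit for long codes of low rate. For exponential service, this yields a square-root law for the optimal storage. The law holds up to an explicit constant in finite systems, and with a sharp constant when $n\rho$ and $n(1-\rho)$ are large.

Section II fixes notation, and Section III analyzes the response time for a given code. Section IV optimizes the code for exponential service. Section V adds a common component to the service times, and Section VI concludes.

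## II. Preliminary Concepts

### A. Load and Storage Overhead

**Definition 1** (Fork-join system [1]). In the $(n,k)$ fork-join system, jobs arrive as a Poisson process of rate $\lambda$. Each job places one task in the first-come first-served queue of each of $n$ disks. When $k$ of its tasks are complete, the job departs and its other tasks are cancelled, whether waiting or in service.

The service time of a job at disk $i$ is
$$\frac{\delta Y+(1-\delta)X_i}{k\mu},\qquad 0\le\delta<1. \tag{1}$$
The $X_i$ are unit exponentials. The variable $Y\ge0$ is shared by the tasks of the job, and has mean $1$, variance $\gamma$ and a finite fourth moment. All these variables are independent and are drawn afresh for each job.

The case $\delta=0$ is the main model of [1]. Exponential $Y$ gives the correlated model of [1, Sec. IV-C], and $Y=1$ gives shifted exponential service.

Let $\rho=\lambda/(n\mu)\in(0,1)$. Let $T_{(n,k)}$ be the stationary mean response time, taken to be infinite for an unstable system. We use the normalized delay and the storage overhead
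$$\tau_k=n\mu\,T_{(n,k)},\qquad s=\frac nk-1 .$$

**Definition 2** (Optimal code). For given $n$, $\lambda$ and service model, $k^*$ denotes any minimizer of $\tau_k$ over $1\le k\le n$, and $s^*=n/k^*-1$.

The positive overheads range from $1/(n-1)$ to $n-1$. Consecutive ones have ratio $(1+\frac1k)(1+\frac1{n-k-1})$, which is at most $3$ if $n\ge4$. Hence, for $n\ge4$,
$$\text{every interval }[u,3u]\text{ that meets }\left[\tfrac1{n-1},\,n-1\right]\text{ contains an available overhead.} \tag{2}$$

### B. The Single-Server Benchmark

Consider an M/G/1 queue with arrival rate $\rho$ whose service time has mean $m<1/\rho$ and variance $\sigma^2$. By the Pollaczek-Khinchin formula, its mean response time is
$$D(m)+\frac{\rho\sigma^2}{2(1-\rho m)},\qquad\text{where}\quad D(m)=m+\frac{\rho m^2}{2(1-\rho m)}. \tag{3}$$
The function $D$ is convex, with $D'(m)=\frac12\left(1+(1-\rho m)^{-2}\right)$. We write
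$$\tau_D=D(1)=\frac{2-\rho}{2(1-\rho)} .$$
This is the normalized delay of one deterministic server with the combined speed of all the disks.

## III. The $(n,k)$ Fork-join System

### A. System Model

In this section, time is measured in units of $(1-\delta)/(k\mu)$. The service time at disk $i$ is then $G+X_i$, where $G=\delta Y/(1-\delta)$. The arrival rate is $\nu=(1-\delta)\rho n/k$. Put
$$g=\mathrm E[G],\qquad r=n-k,\qquad \beta=n-\nu(ng+k).$$

Let $V_i$ be the time that disk $i$ needs to become free of the jobs now present. Between arrivals, each positive $V_i$ decreases at rate $1$. A job that finds the state $V$ has potential completion times $R_i$, has response time $T$, and leaves the state $V'$, where
$$R_i=V_i+G+X_i,\qquad T=R_{(k)},\qquad V_i'=\min(R_i,T). \tag{4}$$
Here $R_{(j)}$ is the $j$th smallest of the $R_i$.

To justify (4), note that at least $r+1$ coordinates of $V$ equal its maximum. This holds for the empty system and is preserved between arrivals. When it holds, one of these disks is among the first $k$ to finish, so
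$$T\ge M:=\max_iV_i+G .$$
Thus disk $i$ becomes free at time $\min(R_i,T)$, and $r+1$ coordinates of $V'$ equal $T$.

We use the notation
$$S=\sum_iV_i,\qquad S'=\sum_iV_i',\qquad I=\#\{i:V_i=0\},\qquad b=nT-S'=\sum_{j\le k}(T-R_{(j)}).$$

**Lemma 1** (Service of one job). *There are variables $\Gamma_1<\dots<\Gamma_k$, distributed as the first $k$ points of a unit Poisson process and independent of $(V,G)$, such that:*

*(a) $S'=S+nG+\Gamma_k$.*

*(b) $T-R_{(j)}\ge(\Gamma_k-\Gamma_j)/n$ for $j\le k$, and $M\le T\le M+\Gamma_k/(r+1)$.*

*(c) Given $V$, $V'$ and the set $\mathcal C$ of the $r$ cancelled tasks, the variables $R_i-T$, $i\in\mathcal C$, are independent unit exponentials.*

*Proof.* Condition on $(V,G)$. Let $W(t)=\sum_i(\min(R_i,t)-V_i-G)^+$ be the exponential work done on the job by time $t$, and let $\Gamma_j=W(R_{(j)})$.

Given the history up to a completion, the remaining exponential requirements are independent unit exponentials. The probability of no further completion while $W$ grows by $x$ is therefore $e^{-x}$. This gives the law of the $\Gamma_j$.

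Since $T\ge M$, every disk has begun its exponential work by time $T$. This gives (a) and (c). The slope of $W$ is always at most $n$, and it is at least $r+1$ on $[M,T)$. This gives (b). ∎

The process $V$ is Markov, with generator
$$\mathcal Af(V)=-\sum_{i:V_i>0}\partial_if(V)+\nu\,\mathrm E[f(V')-f(V)\mid V].$$
Let $\Psi(V)=\sum_i(V_i-S/n)^2$. From (4) and from Lemma 1(c), respectively,
$$\mathrm E[\Psi(R)\mid V]=\Psi(V)+n-1,\qquad \mathrm E[\Psi(R)\mid V,V',\mathcal C]=\Psi(V')+\frac{2rb}n+2r-\frac{r(r+1)}n .$$
Combining these, and using Lemma 1(a), we obtain
$$\begin{aligned}
\mathcal AS&=I-\beta,\\
\mathcal AS^2&=2(I-\beta)S+\nu\,\mathrm E[(nG+\Gamma_k)^2],\\
n\,\mathcal A\Psi&=-2IS+\nu\big(k(k-1)-2r\,\mathrm E[b\mid V]\big).
\end{aligned} \tag{5}$$

**Lemma 2** (Stability). *The process $V$ is positive recurrent if and only if $\beta>0$. In that case its stationary law has finite third moments.*

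*Proof.* By Lemma 1(a), $S/n$ dominates the workload of an M/G/1 queue with load $1-\beta/n$. Hence $\beta>0$ is necessary.

Suppose $\beta>0$, and let $F=S^2+n\Psi=n\sum_iV_i^2$. Since $b\ge0$, (5) gives $\mathcal AF\le C-2\beta S$ for a constant $C$. The jumps of $V$ are bounded by $\sum_i(G+X_i)$, which has a finite fourth moment. Therefore
$$\mathcal AF^2=2F\,\mathcal AF+\nu\,\mathrm E[(F(V')-F(V))^2\mid V]\le C'-c'S^3$$
for some $C',c'>0$. From any bounded set, the process empties within a fixed time with probability bounded away from zero. Thus bounded sets are petite.

We now apply the Foster-Lyapunov criterion [13, Thm. 4.2]. For a nonexplosive process, suppose that a nonnegative, locally bounded function has drift at most $-cf+C\mathbf 1_H$, where $c>0$, $f\ge1$ and $H$ is closed and petite. Then the process is positive Harris recurrent and $f$ has finite stationary mean. Take $f=1+S^3$. ∎

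From now on $\beta>0$ and $V$ is stationary. By Lemma 2 and Dynkin's formula, $\mathrm E[\mathcal Af(V)]=0$ whenever $f$ is smooth and both $f$ and its gradient grow at most quadratically. Poisson arrivals see the stationary law, so $T$ in (4) has the stationary response time distribution.

### B. Conservation Laws

If the disks could share all work perfectly, they would form an M/G/1 queue with service time $G+\Gamma_k/n$. Its mean response time is
$$T_{\rm pool}=g+\frac kn+\frac{\nu\,\mathrm E[(nG+\Gamma_k)^2]}{2n\beta}.$$
The loss relative to this queue is described by $B=\mathrm E[b]$ and $J=\mathrm E[IS]/\beta$.

**Lemma 3** (Quadratic conservation law). *For $1\le k\le n$, we have $\mathrm E[I]=\beta$ and*
$$\mathrm E[T]=T_{\rm pool}+\frac{J+B}n,\qquad rB+\frac\beta\nu J=\frac{k(k-1)}2,\qquad B\ge\frac{k(k-1)}{2n}.$$

*Proof.* Take expectations in (5). The first line gives $\mathrm E[I]=\beta$. The second gives
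$$\mathrm E[S]=J+\frac{\nu\,\mathrm E[(nG+\Gamma_k)^2]}{2\beta},$$
which we insert into $nT=S+nG+\Gamma_k+b$. The third line gives the relation between $B$ and $J$. The bound on $B$ follows by summing Lemma 1(b) over $j$. ∎

At high load, $J$ has a small coefficient in this relation, so Lemma 3 gives no useful upper bound on it. We need a second law.

Suppose that $\nu(1+g)>1$, so that a disk would be overloaded without cancellation. Then $r\ge1$. By concavity, there is a unique $\theta>0$ with
$$\nu\,\mathrm E[e^{-\theta(G+X_1)}]=\nu-\theta .$$
Inserting $1-\theta g\le\mathrm E[e^{-\theta G}]\le1$ into this equation, and using $\beta>0$, gives
$$\theta<\nu\le1+\theta\le\nu(1+g)<n/k. \tag{6}$$
Define
$$\eta=\frac\theta{1+\theta},\qquad Z=e^{-\theta T},\qquad U=\sum_ie^{-\theta V_i},\qquad Q=\sum_{j\le k}\big(e^{-\theta R_{(j)}}-Z\big).$$

**Lemma 4** (Exponential conservation law). *If $\nu(1+g)>1$, then*
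$$\nu r\eta\,\mathrm E[Z]=\theta\beta \tag{7}$$
*and*
$$\theta\,\mathrm E[IS]+\mathrm E[I(n-U)]+\nu r\eta\,\mathrm E[Zb]+\nu\big(r-(n-1)\eta\big)\mathrm E[Q]=\frac{\theta\beta\,k(k-1)}r. \tag{8}$$
*All four terms on the left are nonnegative. In particular, $J\le k(k-1)/r$.*

*Proof.* After an arrival, $U$ takes the value $Q+nZ$. Thus $\mathrm E[\mathcal AU]=0$ reads
$$\nu\,\mathrm E[Q+nZ]=(\nu-\theta)\mathrm E[U]+\theta\beta. \tag{9}$$
Computing $\nu\,\mathrm E[\sum_ie^{-\theta R_i}]$ once from (4) and once from Lemma 1(c) gives
$$(\nu-\theta)\mathrm E[U]=\nu\,\mathrm E[Q+nZ]-\nu r\eta\,\mathrm E[Z].$$
These two equations prove (7).

For (8), we use the test function
$$f(V)=\sum_{i\ne j}e^{-\theta V_i}(V_j-V_i).$$
Differentiation gives
$$\sum_{i:V_i>0}\partial_if=-\theta f+\theta IS+I(n-U). \tag{10}$$
For $i\ne j$ we have $\mathrm E[e^{-\theta X_i}(X_j-X_i)]=\eta\,\mathrm E[e^{-\theta X_i}]$. Hence (4) gives
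$$\nu\,\mathrm E[f(R)]=(\nu-\theta)\big(\mathrm E[f(V)]+(n-1)\eta\,\mathrm E[U]\big). \tag{11}$$
By Lemma 1(c), the pair $(i,j)$ makes the following contribution to the conditional mean of $f(R)-f(V')$.

| Pair | Contribution |
|---|---|
| $i\notin\mathcal C,\ j\notin\mathcal C$ | $0$ |
| $i\notin\mathcal C,\ j\in\mathcal C$ | $e^{-\theta V_i'}$ |
| $i\in\mathcal C,\ j\notin\mathcal C$ | $Z\left[\eta(T-V_j')-(1-\eta)^2\right]$ |
| $i\in\mathcal C,\ j\in\mathcal C$ | $Z\eta(1-\eta)$ |

Summing over pairs and using (7), we get
$$\nu\,\mathrm E[f(R)-f(V')]=\nu r\,\mathrm E[Q]+\nu r\eta\,\mathrm E[Zb]+\theta\beta\big(k+(n-1)(1-\eta)\big). \tag{12}$$
Insert (10)–(12) into $\mathrm E[\mathcal Af]=0$. The terms in $\mathrm E[f(V)]$ cancel, leaving
$$\theta\,\mathrm E[IS]+\mathrm E[I(n-U)]+\nu r\eta\,\mathrm E[Zb]+\nu r\,\mathrm E[Q]=(n-1)\eta(\nu-\theta)\mathrm E[U]-\theta\beta\big(k+(n-1)(1-\eta)\big).$$
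By (7) and (9),
$$\eta(\nu-\theta)\mathrm E[U]=\nu\eta\,\mathrm E[Q]+\theta\beta\left(\frac nr-\eta\right).$$
After this substitution, the coefficient of $\theta\beta$ is $(n-1)(n/r-1)-k=k(k-1)/r$. This proves (8).

Finally, $U\le n$ and $b,Q\ge0$, while (6) gives $\eta<r/n$. So all four terms are nonnegative. ∎

### C. Bounds on the Mean Response Time

Put $y=\nu r/\beta$. Then $y-1$ has the sign of $\nu(1+g)-1$, which is the sign of $\lambda-k\mu$.

**Theorem 1** (Synchronization cost). *For a stable system with $2\le k<n$,*
$$\mathrm E[T]=T_{\rm pool}+\kappa\,\frac{k(k-1)}{2n(n-k)},$$
*where $\kappa=1+(y-1)w$ for some $w\in(0,k/n]$, and $\kappa<3$.*

*Proof.* By Lemma 3, we may define
$$w=1-\frac{2rB}{k(k-1)}=\frac{2\beta J}{\nu k(k-1)} .$$
The lower bound on $B$ gives $w\le k/n$. Since $k\ge2$, there is positive probability that one disk is idle while another is busy. Thus $J>0$ and $w>0$. Moreover,
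$$yw=\frac{2rJ}{k(k-1)}, \tag{13}$$
so Lemma 3 gives the stated formula with $\kappa=yw+1-w$.

If $y\le1$, then $\kappa\le1$. If $y>1$, then Lemma 4 and (13) give $yw\le2$, so $\kappa<3$. ∎

The limit of $\kappa$ for long codes of low rate is given by
$$K(\rho)=1+2\rho\int_0^1x(1-x)e^{\rho x}\,dx=1+\frac{2\left(2+\rho-(2-\rho)e^\rho\right)}{\rho^2}. \tag{14}$$
This function increases from $K(0)=1$ to $K(1)=7-2e\approx1.563$.

**Theorem 2** (Limit of the synchronization cost). *Along any sequence of stable systems with $k\to\infty$, $k/n\to0$ and $\nu k/n\to\rho_0\in(0,1]$, we have $\kappa\to K(\rho_0)$.*

*Proof.* We bound each of the four terms of (8) from below and show that the bounds exhaust the total.

Since $\nu\to\infty$, Lemma 4 applies. By (6), we have $0<\nu-\theta\le1$, $\theta k/n\to\rho_0$ and $\eta\to1$. Define a tilted probability by $\widetilde\Pr(\mathcal E)=\mathrm E[Z\mathbf 1_{\mathcal E}]/\mathrm E[Z]$, and let
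$$H(x)=\frac1k\,\#\{j\le k:\ T-R_{(j)}\ge xk/n\}.$$

*Step 1: for each $\varepsilon>0$, with tilted probability tending to $1$, we have $H(x)\ge1-x-\varepsilon$ on $[0,1]$.*

Let $\mathcal E$ be an event determined by $\Gamma_1,\dots,\Gamma_k$. Lemma 1 and Jensen's inequality give
$$\mathrm E[Z\mathbf 1_{\mathcal E}]\le\mathrm E[e^{-\theta M}]\Pr(\mathcal E),\qquad \mathrm E[Z]\ge\mathrm E[e^{-\theta M}]\,e^{-\theta k/r}.$$
Hence $\widetilde\Pr(\mathcal E)\le e^{\theta k/r}\Pr(\mathcal E)$, and $\theta k/r$ is bounded. The law of large numbers now gives $\max_{j\le k}|\Gamma_j-j|/k\to0$ in tilted probability. The claim follows from Lemma 1(b).

*Step 2: $T\to0$ in tilted probability.*

Let $u=\theta/2$, $\xi=G+\Gamma_k/n$ and $\phi(x)=e^{-x}-1+x$. The test function $e^{-uS/n}$ gives
$$\big(u-\nu\,\mathrm E[1-e^{-u\xi}]\big)\,\mathrm E[e^{-uS/n}]=\frac un\,\mathrm E[Ie^{-uS/n}]\le\frac{u\beta}n .$$
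Since $\nu\,\mathrm E[\xi]<1$, the first factor is at least $\nu\,\mathrm E[\phi(u\xi)]\ge\nu\phi(uk/n)$. Also $T\ge S/n$, and (6) and (7) give $\mathrm E[Z]\ge\beta/n$. Therefore
$$\widetilde\Pr(T>\varepsilon)\le\frac{e^{-u\varepsilon}\,\mathrm E[e^{-uT}]}{\mathrm E[Z]}\le\frac{e^{-u\varepsilon}}{\phi(uk/n)}\longrightarrow0 .$$

*Step 3: the four terms.*

Divide (8) by its right side, which by (7) equals $\nu\eta k(k-1)\mathrm E[Z]$. Call the resulting terms $a_1,\dots,a_4$. Their sum is $1$.

By stationarity, $V$ has the law of $(V'-A)^+$, where $A$ is an independent exponential variable of rate $\nu$. When $A=T-xk/n$ with $x>0$, this state satisfies
$$I=kH(x),\qquad S\ge rxk/n,\qquad n-U\ge r\left(1-e^{-\theta kx/n}\right).$$
The density of $A$ at this point is at least $\nu Ze^{-T}e^{\nu kx/n}$. Note also that $H(x)=0$ when $xk/n>T$. Integrating over $0<x<1$ and applying Steps 1 and 2 gives
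$$\liminf a_1\ge\int_0^1(1-x)\,\rho_0xe^{\rho_0x}\,dx,\qquad \liminf a_2\ge\int_0^1(1-x)(e^{\rho_0x}-1)\,dx .$$
For the other two terms, we use
$$b=\frac{k^2}n\int_0^\infty H(x)\,dx,\qquad Q=Z\,\frac{\theta k^2}n\int_0^\infty e^{\theta kx/n}H(x)\,dx,$$
together with
$$\frac{r-(n-1)\eta}k=\frac{n-1}{k(1+\theta)}-\frac{k-1}k\longrightarrow\frac{1-\rho_0}{\rho_0}.$$
Step 1 then gives
$$\liminf a_3\ge\int_0^1(1-x)\,dx,\qquad \liminf a_4\ge\int_0^1(1-x)(1-\rho_0)e^{\rho_0x}\,dx .$$
The four integrands add up to $-\frac d{dx}\left[(1-x)^2e^{\rho_0x}\right]$, whose integral over $[0,1]$ is $1$. Each $a_i$ therefore converges to its lower bound.

By (13), $yw=2a_1$. Since $w\to0$, we conclude that $\kappa\to K(\rho_0)$. ∎

**Remark 1.** Theorem 2 puts no restriction on how fast the system approaches instability. This is why the sharp law below extends into heavy traffic.

## IV. The Optimal Amount of Storage

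In this section $\delta=0$, and we put $c=\rho/(1-\rho)$. Every $k$ is stable, and $y=cs$. Converting time units in Theorem 1 gives
$$\tau_k=\tau_D+\frac c{2k}+\kappa\,\frac{k-1}{2(n-k)}\qquad(1\le k<n), \tag{15}$$
where the last term is zero for $k=1$ by Lemma 3. That lemma also gives
$$\tau_k\ge\tau_D+\frac c{2k}+\frac{k-1}{2n}\qquad(1\le k\le n). \tag{16}$$
Formula (15) shows the two competing effects. A larger $k$ reduces the variance of the work per request, but it leaves fewer spare disks to absorb slow reads.

### A. Comparison with Replication

**Theorem 3** (Break-even load). *Let $\delta=0$ and $2\le k\le n$. Then $T_{(n,k)}-T_{(n,1)}$ has the sign of $k\mu-\lambda$, and is zero when $\lambda=k\mu$. In particular, full replication is optimal if and only if $\lambda\le2\mu$.*

*Proof.* For $k<n$, (15) gives
$$\tau_k-\tau_1=\frac{k-1}{2(n-k)}(\kappa-y)=\frac{k-1}{2(n-k)}(1-w)(1-y).$$
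Here $w<1$, and $1-y$ has the sign of $k\mu-\lambda$.

For $k=n$, the response time is the maximum of $n$ almost surely distinct M/M/1 response times. Each has mean $1/(n\mu-\lambda)=T_{(n,1)}$, so the maximum has a strictly larger mean. ∎

The nonmonotone example in [1] has $n=10$, $\lambda=1$ and $\mu=1/8$. Theorem 3 shows that $T_{(10,8)}=T_{(10,1)}=4$ exactly. The codes faster than replication are those with $2\le k\le7$.

**Corollary 1.** *Let $\delta=0$, and fix $\lambda/\mu$ with $j(j-1)<\lambda/\mu<j(j+1)$ for an integer $j\ge1$. Then $k^*=j$ for all sufficiently large $n$.*

*Proof.* By Theorem 3, only the values $k\le\max(1,\lambda/\mu)$ can be optimal. For each of them $y$ stays bounded, so $\kappa\to1$. By (15), $2n(\tau_k-\tau_D)\to\lambda/(k\mu)+k-1$. This limit has its unique minimum at $k=j$. ∎

### B. The Optimum for a Fixed Number of Disks

**Theorem 4** (Square-root law at finite size). *Let $\delta=0$ and $n\ge4$, and put*
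$$s_0=\sqrt{\frac{(n-1)(1-\rho)}\rho}.$$

*(a) If $1/(n-1)\le c\le9(n-1)^3$, then*
$$(2-\sqrt3)\,s_0\le s^*\le(2+\sqrt3)\,s_0 .$$

*(b) If $c\ge\frac52(n-1)^3$, then $k=n-1$ is the unique optimum. If $c\le\frac1{14}(n-1)^3$, then $k=n-1$ is not optimal.*

The remaining loads have $c<1/(n-1)$, that is, $\lambda<\mu$. There $k^*=1$ by Theorem 3.

*Proof.* For $k<n$, put $t=s/s_0$. By (15),
$$h_k:=\frac{2n(\tau_k-\tau_D)-c+1}{cs_0}=\frac1{cs_0}\left[cs+1+\kappa\left(\frac{n-1}s-1\right)\right].$$
We have $s\le n-1$ and $cs_0^2=n-1$. Since $\kappa<3$, it follows that $h_k\le t+3/t$ for every $k<n$.

By Theorem 3, an optimal $k$ either equals $1$ or satisfies $k\mu\le\lambda$. In the second case $k<n$ and $\kappa\ge1$. In both cases $h_k\ge t+1/t$.

(a) By (2), some available overhead has $t\in[1,3]$, and for it $t+3/t\le4$. An optimal $k$ therefore has $t+1/t\le4$, which is the claim.

(b) The value of $t$ at $k=n-1$ is $t_1=\sqrt{c/(n-1)^3}$. Every $k\le n-2$ has $t>2t_1$. If $t_1^2\ge5/2$, then for such $k$
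$$t+\frac1t>2t_1+\frac1{2t_1}\ge t_1+\frac3{t_1},$$
so $k$ is not optimal. If $t_1^2\le1/14$, then $t_1<2-\sqrt3$. Part (a) excludes $k=n-1$ when $\lambda\ge\mu$, and Theorem 3 excludes it otherwise. ∎

### C. The Optimum for a Large Number of Disks

**Theorem 5** (Sharp square-root law). *Let $\delta=0$, and let $\rho$ depend on $n$ in any way such that $n\rho\to\infty$ and $n(1-\rho)\to\infty$. Then*
$$k^*\sim\sqrt{\frac{n\rho}{(1-\rho)K(\rho)}},\qquad \tau_{k^*}-\tau_D\sim\sqrt{\frac{\rho K(\rho)}{n(1-\rho)}}.$$

*Proof.* By passing to subsequences, we may assume $\rho\to\rho_0\in[0,1]$. Let $\Lambda=\sqrt{c/n}$, so that $\Lambda\to0$ and $n\Lambda\to\infty$. Write $k=zn\Lambda$. By (16), uniformly in $k$,
$$\frac{\tau_k-\tau_D}\Lambda\ge\frac12\left(\frac1z+z\right)-o(1). \tag{17}$$

Now take any sequence of codes with $z\to z_0\in(0,\infty)$. Then $k\to\infty$ and $k/n\to0$. If $\rho_0>0$, Theorem 2 gives $\kappa\to K(\rho_0)$. If $\rho_0=0$, the same holds, because $|\kappa-1|\le\max(1,y)\,k/n$ and $yk/n\le c\to0$. By (15),
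$$\frac{\tau_k-\tau_D}\Lambda\longrightarrow\frac12\left(\frac1{z_0}+K(\rho_0)z_0\right). \tag{18}$$

Since $n\Lambda\to\infty$, every $z_0$ is attained by some sequence of integers $k$. By (17), the value of $z$ at $k^*$ therefore stays in a compact subset of $(0,\infty)$. Each of its limit points must minimize the right side of (18). The unique minimizer is $K(\rho_0)^{-1/2}$, and the minimum is $K(\rho_0)^{1/2}$. ∎

**Remark 2.** The upper bound of [1] is an M/G/1 delay. For fixed $\rho$ and $k$ of order $\sqrt n$, its normalized service time has mean $1+(1+o(1))k/(2n)$ and variance $(1+o(1))/k$. Minimizing that bound therefore replaces $K(\rho)$ by $D'(1)$, which diverges as $\rho\to1$. At $\rho=0.8$ the two constants are about $1.40$ and $13$. For large $n$, the bound recommends about three times the optimal storage.

## V. Generalizing the Service Distribution

We return to the model (1) with $\delta\ge0$. Put
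$$m=1+\delta s,\qquad \sigma_k^2=\gamma\delta^2(1+s)^2+\frac{(1-\delta)^2(1+s)}n,\qquad p_k=D(m)+\frac{\rho\sigma_k^2}{2(1-\rho m)} .$$
By Lemma 2, the system is stable exactly when $\rho m<1$. Thus redundancy now reduces capacity if $\delta>0$. By (3), $p_k$ is the normalized value of $T_{\rm pool}$. For stable codes, Theorem 1 and Lemma 3 give
$$\tau_k=p_k+(1-\delta)\,\kappa\,\frac{k-1}{2(n-k)}\quad(k<n),\qquad \tau_k\ge p_k+(1-\delta)\frac{k-1}{2n}\quad(k\le n), \tag{19}$$
with $y=(1-\delta)\rho s/(1-\rho m)$.

**Remark 3.** At $\lambda=k\mu$ we have $\kappa=1$, so (19) is explicit. For exponential $Y$ it gives
$$T_{(n,k)}=\frac{1-\delta}{(n-k)\mu}+\frac\delta{k\mu}\cdot\frac n{(1-\delta)(n-k)} .$$
The additive formula in [1, Sec. IV-C] lacks the last factor, because it omits the queueing caused by the common component.

The optimum is governed by the parameter
$$\Lambda=\sqrt{\frac\rho{n(1-\rho)}+\delta\left(1+\frac1{(1-\rho)^2}\right)},$$
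which agrees with the earlier $\Lambda$ when $\delta=0$. Indeed, convexity of $D$ gives, for every stable code,
$$p_k-p_n\ge D'(1)\,\delta s+\frac{\rho(1-\delta)^2s}{2n(1-\rho)}\ge\frac{(1-\delta)^2}2\Lambda^2s. \tag{20}$$

### A. A Small Common Component

**Theorem 6** (Sharp law with a common component). *Fix the law of $Y$. Let $\rho$ and $\delta$ depend on $n$ so that $\Lambda\to0$ and $n\Lambda\to\infty$. Then*
$$s^*\sim\frac{\sqrt{K(\rho)}}\Lambda,\qquad \tau_{k^*}-\tau_D\sim\Lambda\sqrt{K(\rho)} .$$

*Proof.* We check (17) and (18), again with $k=zn\Lambda$ and $\rho\to\rho_0$. Note that $\delta\le\Lambda^2(1-\rho)^2\to0$. Since $p_n\ge\tau_D$, (19) and (20) give (17) with an extra factor $(1-\delta)^2$.

Suppose $z\to z_0\in(0,\infty)$. Then $\delta n/k\le\Lambda(1-\rho)^2/z$, so the code is eventually stable and $1-\rho m\sim1-\rho$. The term of $p_k$ containing $\gamma$ is $O(\Lambda^2)$. Hence
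$$p_k-\tau_D=(1+o(1))\frac{\Lambda^2n}{2k}+O(\Lambda^2)\sim\frac\Lambda{2z_0}.$$
If $\rho_0>0$, then $\kappa\to K(\rho_0)$ by Theorem 2. If $\rho_0=0$, then $\kappa\to1$, because $yk/n\le\rho/(1-\rho m)\to0$. Thus (19) gives (18), and the proof ends as for Theorem 5. ∎

### B. A Common Component of Fixed Size

**Theorem 7** (Order of the optimal overhead). *There is a constant $C$, depending only on $\gamma$, with the following property. If $0\le\delta\le1/2$, $n\ge C$ and $1/n\le\Lambda\le n/3$, then*
$$\frac1{C\Lambda}\le s^*\le\frac C\Lambda .$$

*Proof. Step 1: a good code.* By (2), some available overhead satisfies $1/(6\Lambda)\le s\le1/(2\Lambda)$. Since $\Lambda\ge\sqrt\delta/(1-\rho)$, it has $\delta s\le(1-\rho)/2$. Hence $1-\rho m\ge(1-\rho)/2$. For this code,
$$D(m)-D(1)\le2\Lambda^2s,\qquad \sigma_k^2-\sigma_n^2\le2\gamma\delta s+\frac sn,\qquad \sigma_n^2\le\gamma+1 .$$
These bounds give $p_k-p_n\le(3\gamma+4)\Lambda^2s$. Using (19) and $\kappa<3$, we obtain
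$$\tau_{k^*}\le p_n+C_1\Lambda,\qquad C_1=2\gamma+11. \tag{21}$$
Together with (19) and (20), this proves $s^*\le8C_1/\Lambda$.

*Step 2: very small overheads are not optimal.* We have $p_n\le(\gamma+2)/(1-\rho)$ and $\Lambda\le2/(1-\rho)$. By (21), $(1-\rho)\tau_{k^*}$ is bounded in terms of $\gamma$.

Let $0<\varepsilon<1/2$ and $n\ge1/\varepsilon$, and consider a stable code with $s\le\varepsilon(1-\rho)$. In the time units of Section III, follow $N=\lfloor(1-\rho)^{-2}\rfloor$ consecutive jobs. For disk $i$, let $\Sigma_i$ be the sum of its $N$ exponential requirements, and let $O_i$ be the sum of its cancelled amounts $R_i-V_i'$. Lemma 1(c) gives $\mathrm E[\sum_iO_i]=rN$. By (4), the last job satisfies, for every $i$,
$$T\ge\Sigma_i-O_i+\sum_{j=1}^NG_j-\sum_{j=1}^{N-1}A_j,$$
where the $G_j$ are the common components and the $A_j$ are the interarrival times.

Form $q=\lceil\varepsilon n\rceil$ disjoint groups of $\ell=\lfloor1/(2\varepsilon)\rfloor$ disks. Choose the disk with the largest $\Sigma_i$ in each group, and average the inequality over the chosen disks. This gives
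$$\mathrm E[T]\ge\mathrm E\Big[\max_{i\le\ell}(\Sigma_i-N)\Big]-\frac{rN}q-\left(\frac{N-1}\nu-N(1+g)\right).$$
Here $rN/q\le1/(1-\rho)$. The last bracket is at most $4/(1-\rho)$, because $1/\nu\le(1+g)/\rho$ and $g\le1$.

The central limit theorem gives $\inf_N\Pr(\Sigma_1\ge N+x\sqrt N)>0$ for every $x$. Also, the negative part of the maximum has mean at most $\sqrt N$. Thus the first term divided by $\sqrt N$ tends to infinity with $\ell$, uniformly in $N$.

Since $\tau_k\ge\mathrm E[T]/2$ and $N\ge\frac12(1-\rho)^{-2}$, the product $(1-\rho)\tau_k$ is uniformly large when $\varepsilon$ is small. We can therefore fix $\varepsilon$, depending only on $\gamma$, so that $s^*>\varepsilon(1-\rho)$.

*Step 3: the lower bound.* If $k^*=1$, then $\Lambda s^*\ge(n-1)/n\ge1/2$. Otherwise $2\le k^*<n$, and Theorem 1 gives both $\kappa\ge\min(1,y)$ and $\kappa\ge s^*/(1+s^*)$. By Step 2, the first bound is at least $\varepsilon/4$ when $\rho\ge1/2$, and the second is at least $\varepsilon/4$ when $\rho<1/2$. By (19) and (20),
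$$\tau_{k^*}\ge p_n+\frac\varepsilon{32s^*}.$$
Comparison with (21) gives $s^*\ge\varepsilon/(32C_1\Lambda)$. ∎

## VI. Concluding Remarks

### A. Major Implications

With independent exponential reads at a fixed load, the fastest code stores on the order of $\sqrt n$ times the file size. Its mean delay approaches the fraction $1-\rho/2$ of the delay of full replication, which stores $n$ times the file size. At higher loads the order of the optimal overhead falls. It is constant when $1-\rho$ is of order $1/n$, and a single parity disk becomes optimal when $1-\rho$ is of order $1/n^3$. In this model, removing that last parity disk is never optimal.

A common component changes the answer. In the range of Theorem 7, once $\delta\ge1/n$, the optimal overhead has order $(1-\rho)/\sqrt\delta$. For fixed $\delta>0$, it no longer grows with the number of disks.

### B. Future Perspectives

When $\Lambda$ does not tend to zero, we generally determine the optimal overhead only up to a constant factor. A sharp result there would require the limit of $\kappa$ at positive code rates. We have also not proved that $\tau_k$ is unimodal in $k$, or that $k^*$ is monotone in the load. Finally, both conservation laws rely on the memoryless property of the cancelled work. The Pareto read times simulated in [1] will need a different argument.
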